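\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=28mm]{geometry}
\usepackage{amssymb,mathtools}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}[Thm]{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\B}{\mathrm B}
\newcommand{\bcp}{\mathrm{BC}_p}
\newcommand{\K}{\mathrm K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cX}{\mathcal X}
\newcommand{\Pq}{\overline P}
\newcommand{\pq}{\overline p}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Simultaneous intervals for average success probabilities]
{Simultaneous confidence intervals for\\ average success probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider simultaneous confidence intervals for the probabilities of any number
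of nested or disjoint events, for example a confidence band for a distribution
function, having level $\beta$ for $n$ i.i.d.\ observations. We prove that, for
$n$ arbitrary independent observations, they cover the average probabilities
with probability at least $1-n(1-\beta^{1/n})$, provided that $\beta$ exceeds an
absolute constant. This is sharp for every $n$, being the level which Mattner
and Tasto found for a single one-sided Clopper-Pearson interval. A weaker
explicit bound holds for all $\beta\ge0.95$. We also answer a question of these
authors by showing that the two-sided Clopper-Pearson interval is valid for
inhomogeneous Bernoulli chains at every level.
\end{abstract}
\maketitle

\section{Introduction and results}

This paper carries the transfer of confidence regions from homogeneous to
inhomogeneous trials, due to Mattner and Tasto~\cite{MT} for one success
probability, over to arbitrarily many success probabilities at once. We give an
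explicit bound for the loss of level (Theorem~\ref{Thm:explicit}) and, as our
main result, the exact worst case at high levels (Theorem~\ref{Thm:sharp}).
Neither depends on the number of events. We further remove the restriction on
the level from the two-sided result of~\cite{MT} (Theorem~\ref{Thm:two}).
Earlier work is discussed in Remarks~\ref{Rem:MT}--\ref{Rem:Simes}
and~\ref{Rem:method}.

Let $\B_{n,p}$ be the binomial law, and for $p\in[0,1]^n$ let $\bcp$ be the law
of the number of successes in independent trials with success probabilities
$p_1,\ldots,p_n$, whose mean is $\pq$. Theorem~1.1 of~\cite{MT} builds a
confidence region for $\pq$ as a union of shifted and rescaled binomial regions
for the sample sizes $0,\ldots,n$, and Theorem~1.2 there shows that the
one-sided Clopper-Pearson intervals then lead to a Buehler-optimal result.
Without modification, these intervals of nominal level $\beta\ge\frac34$ have
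only the effective level
\[
 \gamma_n(\beta)\coloneqq 1-n\bigl(1-\beta^{1/n}\bigr),
\]
see~\cite[Remark 1.4]{MT}. This quantity increases in $\beta$, and it decreases
in $n$ from $\gamma_1(\beta)=\beta$ to the limit $1+\log\beta$.

Now let the observations take values in a measurable space $\cX$. A family $\cE$
of measurable sets is \emph{laminar} if any two members are disjoint or nested.
We assume throughout that $\cE$ is laminar and countable, or that it is the
family of all half-lines $\mathopen]-\infty,t]$ in $\cX=\R$. Let
$N_E(x)\coloneqq\#\{j\colon x_j\in E\}$ for $x\in\cX^n$. An \emph{acceptance
set} is a set
\begin{equation}\label{Eq:A}
 A=\{x\in\cX^n\colon N_E(x)\in J_E\text{ for every }E\in\cE\},
\end{equation}
where each $J_E$ consists of consecutive integers. An \emph{interval system} is
a family $\K$ of functions $\K_E\colon\{0,\ldots,n\}\to2^{[0,1]}$, $E\in\cE$,
such that $\{k\colon \K_E(k)\ni\vartheta\}$ consists of consecutive integers for
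all $E$ and $\vartheta$. Closed intervals with isotone endpoints have this
property, and so do the one- and two-sided Clopper-Pearson intervals. Examples
thus include simultaneous intervals for multinomial cell probabilities, and the
confidence bands of Kolmogorov-Smirnov and of Owen~\cite{Owen}. For a law $P$ on
$\cX$, the coverage event
\[
 A_\K(P)\coloneqq\{\K_E(N_E)\ni P(E)\text{ for every }E\in\cE\}
\]
is an acceptance set. With $\Pq\coloneqq\frac1n\sum_{j=1}^nP_j$, we call
\[
 \inf_P P^{\otimes n}\bigl(A_\K(P)\bigr)\qquad\text{and}\qquad
 \inf_{P_1,\ldots,P_n}(P_1\otimes\cdots\otimes P_n)\bigl(A_\K(\Pq)\bigr)
\]
the \emph{homogeneous} and the \emph{inhomogeneous level} of $\K$. The
estimation problem of~\cite{MT} is the case $\cX=\{0,1\}$, $\cE=\{\{1\}\}$.

\begin{Thm}\label{Thm:explicit}
Let $n\in\N$, let $A$ be an acceptance set, and let $P_1,\ldots,P_n$ be laws on
$\cX$. If $\alpha\in[0,\frac1{20}]$ and $\Pq^{\otimes n}(A)\ge1-\alpha$, then
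\[
 (P_1\otimes\cdots\otimes P_n)(A)\ \ge\ 1-\alpha-2.4\,\alpha^{3/2}.
\]
\end{Thm}

So a homogeneous level of $0.966$ guarantees an inhomogeneous level of $0.95$,
and $0.99$ guarantees $0.987$. At high levels we can say exactly what may be
lost: no interval system fares worse than a single one-sided Clopper-Pearson
interval.

\begin{Thm}\label{Thm:sharp}
There is an absolute constant $\beta_\ast<1$ such that the following holds for
all $\beta\in[\beta_\ast,1\mathclose[$, $n\in\N$, $\cX$ and $\cE$. If $A$ is an
acceptance set and $P_1,\ldots,P_n$ are laws with $\Pq^{\otimes n}(A)\ge\beta$,
then
\begin{equation}\label{Eq:sharp}
 (P_1\otimes\cdots\otimes P_n)(A)\ \ge\ \gamma_n(\beta)\ \ge\ 1+\log\beta.
\end{equation}
Hence every interval system with homogeneous level at least
\begin{equation}\label{Eq:nominal}
 \Bigl(1-\frac{1-\beta}n\Bigr)^n
\end{equation}
has inhomogeneous level at least $\beta$. For each such $n$ and $\beta$, the
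number~\eqref{Eq:nominal} is the smallest one with this property, already for
$\cX=\{0,1\}$ and $\cE=\{\{1\}\}$.
\end{Thm}

All proofs are in section~\ref{Sec:proofs}.

\begin{Remark}\label{Rem:MT}
The results of~\cite{MT}, and the formulas for the optimal one-sided bound at
all levels given by Bancal and Sekatski~\cite{BS}, concern a single event. They
rest on Hoeffding's~\cite{Hoeffding} reduction to shifted binomial laws. Using
them for several events calls for a Bonferroni correction, which grows with the
number of events. Theorem~\ref{Thm:sharp} instead keeps the joint calibration
from the homogeneous model, and the nominal level $\mathrm e^{\beta-1}$ serves
for all $n$ and $\cE$. For one event and one side, the interval of~\cite{MT}
remains of course the optimal one. A particular bound for trials with three
outcomes, composed of two Clopper-Pearson limits, is shown to be valid under
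inhomogeneity in~\cite[Proposition 8]{Agent}.
\end{Remark}

\begin{Remark}\label{Rem:DKW}
Let $F_n$ be the empirical distribution function of $n$ independent real
observations, let $\overline F$ be the average of their distribution functions,
and let $\alpha\coloneqq2\mathrm e^{-2\lambda^2}$ with $\lambda>0$. In the
i.i.d.\ case, the event $\sqrt n\,\|F_n-\overline F\|_\infty>\lambda$ has
probability at most $\alpha$, by Massart~\cite{Massart}. In general, the convex
comparison of Bretagnolle~\cite{Bretagnolle} costs a factor $\mathrm e$, see
also~\cite[Chapter 25]{SW}. Theorem~\ref{Thm:explicit} replaces this factor by
$1+2.4\sqrt\alpha$ for $\alpha\le\frac1{20}$, and Theorem~\ref{Thm:sharp} gives
the bound $-\log(1-\alpha)$ for $\alpha\le1-\beta_\ast$.
\end{Remark}

\begin{Remark}\label{Rem:Simes}
The Simes test at level $\alpha$ accepts if $N_{[0,\alpha k/n]}<k$ for
$k=1,\ldots,n$. For independent observations in $[0,1]$ with $\Pq([0,t])\le t$
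for all $t$, Barber and Samworth~\cite{BarberSamworth} bound its rejection
probability by $\alpha+2\alpha^2$. For small $\alpha$, Theorem~\ref{Thm:sharp}
improves this to $-\log(1-\alpha)=\alpha+\frac12\alpha^2+O(\alpha^3)$.
\end{Remark}

\begin{Remark}
Our proof of Theorem~\ref{Thm:sharp} is indirect and gives no numerical value
for $\beta_\ast$. We do not know whether $\beta_\ast=\frac34$ is possible. Some
restriction is needed: for even $n$, let half of the trials succeed surely and
the others fail surely. Then the acceptance set $\{N_{\{1\}}<\frac n2\}$ has
probability $0$, while its homogeneous probability tends to $\frac12$, and
$1+\log\frac12>0$.
\end{Remark}

\begin{Remark}
The same trials and the set $\{N_{\{1\}}\ne\frac n2\}$ show that the $J_E$
in~\eqref{Eq:A} must not have gaps. Laminarity cannot be dropped either. Let
$\cX=\{1,\ldots,n\}\times\{1,\ldots,L\}$, let $P_j$ be uniform on the $j$th row,
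and let $A$ require $N_E<n$ for each $E$ having exactly one point in each row.
Then $(P_1\otimes\cdots\otimes P_n)(A)=0$, but
$\Pq^{\otimes n}(A)\to1-n!/n^n$ for $L\to\infty$.
\end{Remark}

\begin{Remark}\label{Rem:method}
In place of Hoeffding's reduction we use the Lorentzian polynomials of
Br\"and\'en and Huh~\cite{BH} and the capacity inequality of
Gurvits~\cite{Gurvits}, which is Lemma~\ref{Lem:Gurvits} below. These and a
moment estimate give Theorem~\ref{Thm:explicit}. The sharp bound needs in
addition the stability result of Lemma~\ref{Lem:stable}. It exploits near
equality in an Alexandrov-Fenchel type inequality, much as
Egorychev~\cite{Egorychev} exploited equality in his proof of van der Waerden's
permanent conjecture.
\end{Remark}

We finally return to one event. The two-sided Clopper-Pearson interval of
nominal level $\beta$ is
\[
 \mathrm M_{\mathrm{CP},n}(x)\coloneqq\Bigl\{\vartheta\in[0,1]\colon
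 \B_{n,\vartheta}(\{0,\ldots,x\})\wedge\B_{n,\vartheta}(\{x,\ldots,n\})
 >\tfrac{1-\beta}2\Bigr\}.
\]
By~\cite[Theorem 1.12]{MT}, it is valid for $\pq$ if $n=1$ or
$\beta\ge2\B_{n,1/n}(\{0,1\})-1$, and \cite[Remark 1.14]{MT} asks whether this
condition is needed. It is not.

\begin{Thm}\label{Thm:two}
For all $n\in\N$, $\beta\in\mathopen]0,1\mathclose[$ and $p\in[0,1]^n$, we have
$\bcp(\mathrm M_{\mathrm{CP},n}\ni\pq)\ge\beta$.
\end{Thm}

\section{Proofs of the theorems}\label{Sec:proofs}

We use the following facts from~\cite[Theorem 2.10, Corollary 2.11, Example
2.26, Theorem 3.10]{BH}. Lorentzian polynomials are homogeneous with nonnegative
coefficients, and they remain Lorentzian (zero being allowed) under linear
substitutions with nonnegative coefficients and under differentiation in
nonnegative directions. A Lorentzian quadratic form has at most one positive
eigenvalue. If $\sum_k\binom nka_kx^ky^{n-k}$ is Lorentzian, then $(a_k)$ is
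log-concave without internal zeros. Finally,
$\sum_{\nu\in\mathcal J}z^\nu/\nu!$ is Lorentzian if the set $\mathcal J$ of
multi-indices of degree $n$ is \emph{M-convex}. This means that for
$\mu,\nu\in\mathcal J$ and $\mu_r>\nu_r$ there is an $r'$ with
$\mu_{r'}<\nu_{r'}$ and $\mu-e_r+e_{r'}\in\mathcal J$, where the $e_r$ are the
standard unit vectors.

In multilinear forms, we write powers for repeated arguments. An
\emph{acceptance form of order $n$} is a symmetric $n$-linear form $M$ on $\R^n$
such that all $M(e_{i_1},\ldots,e_{i_n})$ lie in $[0,1]$ and $t\mapsto M(t^n)$
is Lorentzian. With $u\coloneqq(\frac1n,\ldots,\frac1n)$ we put
\[
 c(M)\coloneqq M(e_1,\ldots,e_n),\qquad\beta(M)\coloneqq M(u^n).
\]
For nonnegative vectors $v,v',v_3,\ldots,v_n$, the above facts yield:
\begin{itemize}
\item[(L1)] If $Q(x,y)\coloneqq M(x,y,v_3,\ldots,v_n)$ and $Q(v,v)>0$, then the
 form $Q(x,v)Q(y,v)/Q(v,v)-Q(x,y)$ is positive semidefinite.
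\item[(L2)] The sequence $k\mapsto M(v'^{\,k},v^{n-k})$ is log-concave without
 internal zeros.
\item[(L3)] For $n\ge2$, the restriction $M_i$ of $M(e_i,\cdot,\ldots,\cdot)$ to
 the span of the $e_j$ with $j\ne i$ is an acceptance form of order $n-1$, and
 $c(M_i)=c(M)$.
\end{itemize}

\begin{Lem}\label{Lem:form}
If $\cE$ is finite, $A$ is an acceptance set and $P_1,\ldots,P_n$ are laws, then
there is an acceptance form $M$ of order $n$ with
$c(M)=(P_1\otimes\cdots\otimes P_n)(A)$ and $\beta(M)=\Pq^{\otimes n}(A)$.
\end{Lem}

\begin{proof}
Call the atoms of the algebra generated by $\cE$ cells. Adding void constraints,
we may assume that $\cX$ and all cells belong to $\cE$. Each nonempty member
other than a cell is then the disjoint union of its maximal proper submembers,
called its children. Let $\mathcal J$ be the set of the vectors of cell counts
allowed by $A$. Let $\mu,\nu\in\mathcal J$, and regard $d\coloneqq\mu-\nu$ as an
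additive set function. If $d_r>0$, let $E$ be the smallest member containing the
cell $r$ with $d(E)\le0$. Its child containing $r$ has $d>0$, so another child
has $d<0$, and we can descend from there through members with $d<0$ to a cell
$r'$. Members containing $r$ but not $r'$ have $d>0$, and those containing $r'$
but not $r$ have $d<0$. Hence $\mu-e_r+e_{r'}\in\mathcal J$, and $\mathcal J$ is
M-convex.

Put $M(e_{i_1},\ldots,e_{i_n})\coloneqq(P_{i_1}\otimes\cdots\otimes P_{i_n})(A)$.
Then $M(t^n)=n!\sum_{\nu\in\mathcal J}z^\nu/\nu!$, where $z_r$ is the mass of
the cell $r$ under $\sum_it_iP_i$. This polynomial in $t$ is Lorentzian.
\end{proof}

Every nonempty acceptance set is the decreasing limit of a sequence of
acceptance sets with finite $\cE$. For half-lines this holds because, for each
$k$, the constraints $N_{]-\infty,t]}\ge k$ imposed for any set of values $t$
follow from countably many of them, and likewise for $\le k$. Since our lower
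bounds are isotone in $\beta$, it suffices to prove them for acceptance forms.

Given $M$, let the \emph{labels} $I_1,\ldots,I_n$ be independent and uniform on
$\{1,\ldots,n\}$, and let $F$ be an event with
$\PP(F\mid I_1,\ldots,I_n)=1-M(e_{I_1},\ldots,e_{I_n})$. We write $c=c(M)$,
$\beta=\beta(M)$, $\alpha=1-\beta=\PP(F)$, and
\[
 H\coloneqq\Bigl\{y\in\R^n\colon\sum_iy_i=0\Bigr\},\qquad
 S_i\coloneqq\#\{j\colon I_j=i\},\qquad g_i\coloneqq\E\1_F(S_i-1).
\]
Let $|\cdot|$ be the Euclidean norm. For a set $J$ of positions, let
$Z^J_y\coloneqq\sum_{j\in J}y^{}_{I_j}$ and
$T^J_y\coloneqq\sum_{j\in J}y_{I_j}^2$, with $J$ omitted if it is
$\{1,\ldots,n\}$. Then $g\in H$ and $\E\1_FZ_y=g\cdot y$ for $y\in H$.

Suppose we condition on the labels outside $J$, with $\omega$ denoting the
corresponding unit vectors, and on the $m$ labels in $J$ lying in a given set of
$l$ labels, with uniform law $v$. If $y\in H$ vanishes outside that set, then
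multilinearity gives, for the conditional expectation $\E'$,
\begin{equation}\label{Eq:moments}
\begin{aligned}
 \E'\1_FZ^J_y&=-\tfrac ml\,M(y,v^{m-1},\omega)&&(m\ge1),\\
 \E'\1_F\bigl((Z^J_y)^2-T^J_y\bigr)
 &=-\tfrac{m(m-1)}{l^2}\,M(y,y,v^{m-2},\omega)&&(m\ge2).
\end{aligned}
\end{equation}

\begin{Lem}[Gurvits~\cite{Gurvits}]\label{Lem:Gurvits}
We have $c\ge\inf_{y\in H}\E\1_{F^{\mathrm c}}\exp(Z_y)$.
\end{Lem}

\begin{proof}
We recall the argument. Given $c'>c$, we need $t=(\exp y_i)_i$ with
$\prod t_i=1$ and $M((t/n)^n)\le c'$. This is trivial for $n=1$. Otherwise let
$t'$ be such a vector for $M_n$, and $v\coloneqq t'/(n-1)$. By (L2) there is a
$w>0$ with $M(e_n^k,v^{n-k})\le c'w^{k-1}$ for all $k$. By the binomial theorem,
$t\coloneqq w^{1/n}(t'+e_n/w)$ is as required.
\end{proof}

\begin{Lem}\label{Lem:cap}
If $\alpha\le\frac1{20}$, then $c\ge\beta-2.4\,\alpha^{3/2}$. Moreover,
$c\ge\beta-(\frac12+o(1))|g|^2$ for $\alpha\to0$, uniformly over all acceptance
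forms of all orders.
\end{Lem}

\begin{proof}
Let $n\ge2$, as $c=\beta$ otherwise. Fix a unit vector $y\in H$, and put
$Z\coloneqq Z_y$ and
$\varphi(\sigma)\coloneqq\E\1_{F^{\mathrm c}}\mathrm e^{\sigma Z}$. By
Lemma~\ref{Lem:Gurvits}, we have to bound $\varphi$ from below on
$[0,\infty\mathclose[$. It is convex with $\varphi(0)=\beta$ and
$\varphi'(0)=-d$, where $d\coloneqq g\cdot y\le|g|$, so we may assume $d>0$. From
$\E Z^2=1$ and $\E Z^4=\sum y_i^4+3\frac{n-1}n\le4$, the Cauchy-Schwarz
inequality yields
\[
 \tau\coloneqq\E\1_FZ^2\le\alpha+\sqrt{3\alpha(1-\alpha)}
 \le1.92\sqrt\alpha<0.43,\qquad d^2\le\alpha\tau.
\]
Under the probability density $\1_{F^{\mathrm c}}Z^2/(1-\tau)$, the mean of $Z$
is at least $-\lambda$, where $\lambda\coloneqq2/\sqrt{1-\tau}$. So
$\varphi''(\sigma)\ge(1-\tau)\mathrm e^{-\lambda\sigma}$ by Jensen's inequality.
We have $\rho\coloneqq d\lambda/(1-\tau)<0.7$. Integrating twice and minimising
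over $\sigma$ gives
\[
 \varphi\ \ge\ \beta-\frac{d^2}{1-\tau}\,\chi(\rho),\qquad
 \chi(\rho)\coloneqq\frac{\rho+(1-\rho)\log(1-\rho)}{\rho^2}
 =\sum_{k\ge0}\frac{\rho^k}{(k+1)(k+2)}.
\]
The first claim follows from $\chi(0.7)<0.7$ and $0.7\cdot1.92/0.57<2.4$, and
the second from $\tau,\rho\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:explicit}]
Combine Lemmas~\ref{Lem:form} and~\ref{Lem:cap}.
\end{proof}

For Theorem~\ref{Thm:sharp}, we will pass from $M$ to $M_i$ whenever this does
not lower $\beta$. The next lemma says that, when no such step is left,
$t\mapsto M(t^n)$ is nearly affine on the simplex near $u$. Let $n\ge2$ and
$\kappa\coloneqq\frac n{n-1}$. For a given label $i$, suppressed in the
notation, let $e\coloneqq e_i$, let $v$ be the uniform law on the other labels,
and put
\begin{gather*}
 a_k\coloneqq M(e^k,v^{n-k}),\qquad
 \alpha_k\coloneqq1-a_k=\PP(F\mid S_i=k),\qquad s\coloneqq1-a_1/a_0,\\
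 D_k\coloneqq a_0(1-s)^k-a_k,\qquad
 \Delta\coloneqq\E D_{S_i}=a_0\bigl(1-\tfrac sn\bigr)^n-\beta.
\end{gather*}
As $\PP(S_i=k)\ge\frac16$ for $k\le2$, we have
$\alpha_0,\alpha_1,\alpha_2\le6\alpha$, so $s$ is defined for small $\alpha$.
By (L2), $D_k\ge0$. Let $H'\coloneqq\{y\in H\colon y_i=0\}$, and define
$G_0,G_1\in H'$ by
\[
 G_0\cdot y=-M(y,v^{n-1}),\qquad G_1\cdot y=-M(y,e,v^{n-2})
 \qquad\text{for }y\in H'.
\]
Then $\beta(M_i)=a_1$, and $G_1$ is the vector $g$ belonging to $M_i$. The
orthogonal projection of $g$ onto $H'$ is $g'\coloneqq g-g_i(e-v)$. Below, $C$
denotes absolute constants which may change from line to line.

\begin{Lem}\label{Lem:stable}
Let $n\ge2$, let $\alpha$ be below a suitable absolute constant, and let
$\beta(M_j)\le\beta$ for every $j$. Then, for every label $i$ and every unit
vector $y\in H$,
\begin{gather}
 |s|\le C\alpha,\qquad|\alpha-\alpha_0-s|\le C\alpha^2,\qquad
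 |\kappa g_i-s|\le C|s|\sqrt\alpha,\label{Eq:st1}\\
 |M(y,y,u^{n-2})|+|M(y,y,v^{n-2})|\le C\alpha^{9/8},\label{Eq:st2}\\
 |g'-G_0|\le C\alpha^{11/8},\qquad
 |G_1-(1-s)G_0|^2\le C\alpha^{3/4}\Delta.\label{Eq:st3}
\end{gather}
\end{Lem}

\begin{proof}
\emph{Step 1: the sequence $(a_k)$.} Write $S=S_i$ and $w=1-s$. From
$\alpha_0,\alpha_1\le6\alpha$ we get $|s|\le C\alpha$, so we may assume
$a_0\ge\frac12$ and $\frac12\le w\le2$. The hypothesis $a_1\le\beta$ yields
\[
 0\le\Delta\le a_0\bigl((1-\tfrac sn)^n-1+s\bigr)\le s^2,
\]
and the second claim in~\eqref{Eq:st1} follows from the formula for $\Delta$.
Further,
\[
 g_i=-\E a_S(S-1)=a_0\bigl(1-\tfrac sn\bigr)^{n-1}\frac s\kappa+\E D_S(S-1).
\]
By H\"older's inequality, $D_k\le2^k$ and $\PP(S=k)\le1/k!$, the last term has
modulus at most $C\Delta^{3/4}\le C|s|^{3/2}$. This proves~\eqref{Eq:st1}. Since
$\alpha_k\le\alpha_0+k|s|+(D_k\wedge1)$, we also have
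$\E\alpha_S^2\le C\alpha^2$.

Let $w_k\coloneqq a_{k+1}/a_k$, with $w_k\coloneqq0$ if $a_k=0$, so that
$w=w_0\ge w_1\ge\cdots$. For $0\le k\le n-2$ put
\[
 \pi_k\coloneqq\B_{n-2,1/n}(\{k\}),\qquad
 \eps_k\coloneqq\alpha_k+\alpha_{k+1}+\alpha_{k+2},\qquad
 \eta_k\coloneqq w-w_{k+1}.
\]
We have $\pi_k\le1/k!$ and $\pi_k\le2(k+2)^2\,\PP(S=k+j)$ for $j=0,1,2$. Thus
$\sum\pi_k(k+2)^{-2}\eps_k^2\le C\alpha^2$. Also
$a_{k+2}\le a_0w^{k+1}w_{k+1}$, whence $\eta_k\le2^{k+2}D_{k+2}$. Using
H\"older's inequality for the first sum, we get, for fixed $L\ge1$ and
$0<q<2$,
\begin{equation}\label{Eq:sums}
 \sum_k\pi_kL^k\eps_k^q\le C_{L,q}\,\alpha^q,\qquad
 \sum_k\pi_k4^{-k}\eta_k\le C\Delta\le Cs^2.
\end{equation}

\emph{Step 2: a crude bound.} Let $Q_k(x,y)\coloneqq M(x,y,e^k,v^{n-2-k})$, so
that $M(x,y,u^{n-2})=\sum_k\pi_kQ_k(x,y)$. We claim that
\begin{equation}\label{Eq:crude}
 |Q_k(y,v)|+|Q_k(y,y)|\le C(k+1)^2\eps_k^{3/4}.
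\end{equation}
Write $y=y_i(e-v)+y'$ with $y'\in H'$ and $|y'|\le1$. Given any value of $S$,
each of $\exp(\pm Z_{y'})$ and $\exp(T_{y'})$ has expectation at most
$(1+\frac2{n-1})^n\le\mathrm e^4$. So $Z_{y'}$ and $Z_{y'}^2-T_{y'}$ have
bounded conditional fourth moments. Apply H\"older's inequality
to~\eqref{Eq:moments} with $l=n-1$ and $m\in\{n-k,n-k-1\}$, noting that
$\frac{n-1}{n-k-1}\le k+1$. This bounds $Q_k(y',v)$, $Q_k(y',e)$ and
$Q_k(y',y')$ as required. The remaining terms are
$Q_k(e-v,v)=\alpha_k-\alpha_{k+1}$ and
$Q_k(e-v,e-v)=-\alpha_k+2\alpha_{k+1}-\alpha_{k+2}$, and so~\eqref{Eq:crude}
holds. Similarly, $|g|\le C\alpha^{3/4}$.

\emph{Step 3: mixed terms.} If $a_k>0$, apply the Cauchy-Schwarz inequality to
the semidefinite form which (L1) associates with $Q_k$ and $v$. This gives
\begin{equation}\label{Eq:AF}
\begin{aligned}
 \bigl(Q_k(e,y)-w_kQ_k(v,y)\bigr)^2
 &\le w_k(w_k-w_{k+1})\bigl(Q_k(y,v)^2-a_kQ_k(y,y)\bigr)\\
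 &\le C(k+1)^4\eps_k^{3/4}\eta_k.
\end{aligned}
\end{equation}
If $a_k=0$, then $a_{k+1}=a_{k+2}=0$, hence $Q_k=0$ as its coefficients are
nonnegative, and~\eqref{Eq:AF} still holds. For $k=0$ and $y\in H'$, we obtain
the second claim in~\eqref{Eq:st3}, since $\eta_0\le4D_2\le24\Delta$. As
$|w_k-1|\le|s|+\eta_k$ and $\eta_k\le2$, we further get
\[
 |Q_k(e-v,y)|\le C(k+1)^2\eps_k^{3/8}\bigl(|s|+\sqrt{\eta_k}\bigr),
\]
and then, by~\eqref{Eq:sums} and Cauchy-Schwarz,
\begin{equation}\label{Eq:row}
 \sum_k\pi_k|Q_k(e-v,y)|\le C|s|\alpha^{3/8}.
\end{equation}
We have
\[
 M(y,u^{n-1})-M(y,v^{n-1})
 =(n-1)\int_0^{1/n}\sum_k\B_{n-2,t}(\{k\})\,Q_k(e-v,y)\,\mathrm dt,
\]
and here $\B_{n-2,t}(\{k\})\le3\pi_k$. So~\eqref{Eq:row} gives the first claim
in~\eqref{Eq:st3}.

\emph{Step 4: summing over the labels.} We have $y=\sum_iy_i(e_i-u)$ and
$e-u=(e-v)/\kappa$, and $|s|\le C|g_i|$ by~\eqref{Eq:st1}. Using~\eqref{Eq:row}
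for each $i$, we get
\[
 |M(y,y,u^{n-2})|\le C\alpha^{3/8}\sum_i|y_ig_i|\le C\alpha^{3/8}|g|
 \le C\alpha^{9/8}.
\]
Fix $i$ again. The one-sided bound $Q_k(y,y)\le C(k+1)^4\eps_k^{3/2}$ follows
from (L1) and~\eqref{Eq:crude} if $a_k\ge\frac12$, and from~\eqref{Eq:crude} and
$\eps_k>\frac12$ otherwise. By~\eqref{Eq:sums}, the positive terms of
$\sum_k\pi_kQ_k(y,y)=M(y,y,u^{n-2})$ therefore add up to at most
$C\alpha^{3/2}$. Hence every term has modulus at most $C\alpha^{9/8}$. As
$\pi_0\ge\frac13$, this completes the proof of~\eqref{Eq:st2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:sharp}]
Suppose that~\eqref{Eq:sharp} holds for no $\beta_\ast$. Then there is a
sequence of acceptance forms, of varying orders $n$, with $c<\gamma_n(\beta)$
and $\alpha\to0$. Such a counterexample has $n\ge2$ and $\alpha>0$. If
$\beta(M_j)>\beta$ for some $j$, then $M_j$ is a counterexample with smaller $n$
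and $\alpha$, by (L3) and the monotonicity of $\gamma$. So we may assume that
Lemma~\ref{Lem:stable} applies. Limits below refer to this sequence.

Choose $i$ with $g_i$ maximal. Then $g_i\ge0$, hence $s\ge0$ by~\eqref{Eq:st1}.
Passing to a subsequence, we may assume that
\[
 s/\alpha\to\xi\in[0,1],\qquad\alpha_0/\alpha\to1-\xi.
\]
By~\eqref{Eq:moments} with $m=n$ and $l=n-1$, we have
$\E(\1_FZ_y\mid S_i=0)=\kappa\,G_0\cdot y$ for $y\in H'$, and in particular
$\E(\1_FS_j\mid S_i=0)=\kappa(\alpha_0+G_{0,j})$ for $j\ne i$. For unit vectors
$y\in H'$, \eqref{Eq:moments} and~\eqref{Eq:st2} thus give
\[
 \E(\1_FZ_y^2\mid S_i=0)\le
 \kappa\bigl(\alpha_0+\max_jG_{0,j}+C\alpha^{9/8}\bigr).
\]
Hence, by Cauchy-Schwarz,
\begin{equation}\label{Eq:G0}
 \kappa|G_0|^2\le\alpha_0\bigl(\alpha_0+\max_jG_{0,j}+C\alpha^{9/8}\bigr).
\end{equation}
For $j\ne i$ we have $g'_j=g_j+g_i/(n-1)\le\kappa g_i$. So
$\max_jG_{0,j}\le s+o(\alpha)$ by~\eqref{Eq:st1} and~\eqref{Eq:st3}, and
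therefore $\kappa|G_0|^2\le(1-\xi+o(1))\alpha^2$. It follows that
\[
 \kappa|g|^2=(\kappa g_i)^2+\kappa|g'|^2
 \le\bigl(\xi^2+1-\xi+o(1)\bigr)\alpha^2.
\]
On the other hand, the binomial series gives
$\beta-c>\beta-\gamma_n(\beta)\ge\alpha^2/(2\kappa)$, and so
Lemma~\ref{Lem:cap} yields $\kappa|g|^2\ge(1-o(1))\alpha^2$. Thus
\[
 \xi\in\{0,1\}\qquad\text{and}\qquad\kappa|g|^2/\alpha^2\to1.
\]

\emph{The case $\xi=1$.} Here $s\sim\alpha$, and both $\alpha_0$ and $|G_0|$ are
$o(\alpha)$. So~\eqref{Eq:G0} gives $|G_0|^2\le o(1)\,\alpha_0s$, and
then~\eqref{Eq:st3} gives $|G_1|^2\le o(1)(\alpha_0s+\Delta)$. By
Lemma~\ref{Lem:cap} applied to $M_i$, eventually
\[
 c\ \ge\ a_1-|G_1|^2\ \ge\ a_1-\tfrac12\alpha_0s-\Delta.
\]
But $\beta+\Delta=a_0(1-\frac sn)^n\le1$, and $\gamma_n'\ge1$ on
$\mathopen]0,1]$. With $a_0^{1/n}\le1-\alpha_0/n$ and $a_1=(1-\alpha_0)(1-s)$,
we get
\[
 \gamma_n(\beta)\le\gamma_n(\beta+\Delta)-\Delta
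 =1-n+a_0^{1/n}(n-s)-\Delta\le a_1-\frac{\alpha_0s}\kappa-\Delta.
\]
As $\kappa\le2$, this contradicts $c<\gamma_n(\beta)$.

\emph{The case $\xi=0$.} Put $b\coloneqq g/\alpha\in H$. Then $\max_jb_j\to0$
and $\kappa|b|^2\to1$, which forces $n\to\infty$ and $|b|\to1$. Let $\PP^\ast$
and $\E^\ast$ refer to conditioning on $F$. The labels remain exchangeable under
$\PP^\ast$, and $\E^\ast S_j=1+b_j$. So~\eqref{Eq:moments} and~\eqref{Eq:st2}
yield, uniformly in $J$ and $y\in H$,
\begin{equation}\label{Eq:post}
 \E^\ast(Z^J_y)^2=\frac{\#J}n\sum_jy_j^2(1+b_j)+o(1)|y|^2.
\end{equation}
As $\E^\ast Z_b=|b|^2$, the $\PP^\ast$-variance of $Z_b$ is $\sum_jb_j^3+o(1)$.
The positive terms of this sum add up to $o(1)$. Hence
\[
 Z_b\to1\text{ in }L^2(\PP^\ast)\qquad\text{and}\qquad\max_j|b_j|\to0.
\]
Take $J$ with $m\coloneqq\#J\sim n/2$, and put $V\coloneqq Z^J_b$,
$V'\coloneqq Z_b-V$ and $T\coloneqq T^J_b$. By~\eqref{Eq:post},
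$\E^\ast V^2\to\frac12$. Also $T=\frac mn|b|^2+Z^J_z$ with
$z_j\coloneqq b_j^2-|b|^2/n$ and $|z|\to0$, so $T\to\frac12$ in $L^2(\PP^\ast)$.

Let $\omega$ comprise the labels outside $J$, which determine $V'$, and let
$\alpha_\omega\coloneqq\PP(F\mid\omega)$. Fix $\delta>0$. With
$\PP^\ast$-probability tending to one, we have
$\PP^\ast(|Z_b-1|\le\delta\mid\omega)\ge\frac12$, and then
$\alpha_\omega\le2\sup_x\PP(|V-x|\le\delta)$. Under $\PP$, the sum $V$ is
asymptotically normal with variance $\frac12$, by Lindeberg's theorem. As
$\delta$ is arbitrary, $\alpha_\omega\to0$ in $\PP^\ast$-probability.

For $Q(x,y)\coloneqq M(x,y,u^{m-2},\omega)$, (L1) gives
$Q(u,u)Q(b,b)\le Q(b,u)^2$. By~\eqref{Eq:moments}, this implies
$(1-\alpha_\omega)\E^\ast(T-V^2\mid\omega)\le\alpha_\omega\E^\ast(V\mid\omega)^2$,
and hence
\[
 \E^\ast(V^2\mid\omega)\ \ge\ (1-\alpha_\omega)\,\E^\ast(T\mid\omega)
 \qquad\PP^\ast\text{-almost surely}.
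\]
The right side tends to $\frac12$ in $\PP^\ast$-probability. The left side is
nonnegative with expectation tending to $\frac12$, so it also tends to $\frac12$
in probability. Since $V-(1-V')\to0$ in $L^2(\PP^\ast)$ and $V'$ is a function
of $\omega$, it follows that $|V|\to1/\sqrt2$ in $\PP^\ast$-probability. The
same argument applies to the complement of $J$ and gives $|V'|\to1/\sqrt2$. So
$V+V'$ approaches the set $\{0,\pm\sqrt2\}$, contradicting $V+V'=Z_b\to1$.

This proves~\eqref{Eq:sharp}. The number~\eqref{Eq:nominal} is at least $\beta$,
and $\gamma_n$ maps it to $\beta$, whence the claim about interval systems.
Finally, let $\beta'>0$ be smaller than~\eqref{Eq:nominal}. The lower
Clopper-Pearson bound of level $\beta'$ gives the interval
$\mathopen]1-\beta'^{\,1/n},1]$ after one success. For
$p_1\coloneqq1\wedge n(1-\beta'^{\,1/n})$ and $p_2=\cdots=p_n=0$, it covers
$\pq$ only with probability $1-p_1<\beta$.
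\end{proof}

To prepare the proof of Theorem~\ref{Thm:two}, put
$h_\delta(k,j)\coloneqq\B_{k+j,(k+\delta)/(k+j)}(\{k\})$ for $k,j\in\N$ and
$|\delta|<1$. By Bernoulli's inequality,
\begin{equation}\label{Eq:h}
 h_\delta(k,j)=h_0(k,j)\bigl(1+\tfrac\delta k\bigr)^k
 \bigl(1-\tfrac\delta j\bigr)^j\ \ge\ (1-\delta^2)\,h_0(k,j).
\end{equation}

\begin{Lem}\label{Lem:h}
If $|\delta|\le\frac13$, then $h_\delta(k,j)$ is antitone in $k$ and in $j$.
\end{Lem}

\begin{proof}
As $h_\delta(k,j)=h_{-\delta}(j,k)$, it suffices to consider $k$. With the
increasing sequence $r_k\coloneqq(1+\frac1k)^k$, we have
$h_\delta(k+1,j)/h_\delta(k,j)=\mathrm e^{\psi(\delta)}r_k/r_{k+j}$, where
\[
 \psi(\delta)\coloneqq\log\frac{(1+\frac\delta{k+1})^{k+1}}{(1+\frac\delta k)^k}
 =\int_0^1\frac{\delta^2t\,\mathrm dt}{(k+\delta t)(k+1+\delta t)}.
\]
For $|\delta|\le\frac13$, the integrand is at most
$t/((3k-t)(3k+3-t))\le t/((k+t)(k+1+t))$. So
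$\psi(\delta)\le\psi(1)=\log(r_{k+1}/r_k)$, and the ratio is at most
$r_{k+1}/r_{k+j}\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:two}]
The set $\{x\colon\mathrm M_{\mathrm{CP},n}(x)\ni\pq\}$ contains every median of
$\B_{n,\pq}$. It has the form $J=\{a,\ldots,b\}$, and each of the two tails
outside $J$ has $\B_{n,\pq}$-probability at most $\frac{1-\beta}2$. If
$a\le n\pq\le b$, then neither tail is larger under $\bcp$, by
Hoeffding~\cite[Theorem 4]{Hoeffding}, and we are done. By symmetry, we may thus
assume that $\delta\coloneqq n\pq-b>0$.

Jogdeo and Samuels~\cite[section 4]{JS} proved that
\begin{equation}\label{Eq:JS}
 \B_{n,k/n}(\{0,\ldots,k-1\})\le\tfrac12-\tfrac13\B_{n,k/n}(\{k\})
 \qquad\text{for }1\le k\le n.
\end{equation}
Let $U(t)\coloneqq\B_{n,(b+t)/n}(\{b+1,\ldots,n\})$. Then
$\beta\le1-2U(\delta)$, and $U(1)\ge\frac12$ by~\eqref{Eq:JS}, so $\delta<1$. If
$b=0$, we get
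$\beta\le2\mathrm e^{-\delta}-1\le1-\delta\le\prod_j(1-p_j)=\bcp(J)$.

So let $1\le b\le n-1$ and $f\coloneqq h_0(b,n-b)$. By~\eqref{Eq:JS},
$U(0)\ge\frac12-\frac23f$. For $0\le t<1$ we have
\[
 U'(t)=f\,\bigl(1+\tfrac tb\bigr)^b\bigl(1-\tfrac t{n-b}\bigr)^{n-b-1}
 \ge(1-t^2)f,
\]
hence $U(\delta)-U(0)\ge\frac23\delta f$, and therefore
\begin{equation}\label{Eq:beta}
 \beta\le\tfrac43(1-\delta)f.
\end{equation}
By~\cite[Corollary 2.1]{Hoeffding}, the minimum of $\bcp(J)$ for given $\pq$ is
attained at a $p$ whose coordinates take at most one value other than $0$ and
$1$. As $b<n\pq<b+1$, we may therefore assume that $\bcp$ is
$\B_{k+j,(k+\delta)/(k+j)}$ shifted by $b-k$, with $0\le k\le b$ and
$1\le j\le n-b$.

If $k=0$, then $\bcp(\{b\})=(1-\delta/j)^j\ge1-\delta\ge\beta$,
by~\eqref{Eq:beta} and $f\le h_0(1,1)=\frac12$. Let $k\ge1$. Then~\eqref{Eq:h}
and Lemma~\ref{Lem:h} give
\[
 \bcp(\{b\})=h_\delta(k,j)\ge(1-\delta^2)f,
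\]
which by~\eqref{Eq:beta} settles the case $\delta\ge\frac13$. If $a<b$, we use
\[
 \frac{\bcp(\{b-1\})}{\bcp(\{b\})}=\frac{k(j-\delta)}{(k+\delta)(j+1)}
 \ge\frac{1-\delta}{2(1+\delta)}
\]
to get $\bcp(J)\ge\frac{3+\delta}2(1-\delta)f\ge\beta$. There remains the case
$a=b$ and $\delta<\frac13$, where Lemma~\ref{Lem:h} yields
$\bcp(J)=h_\delta(k,j)\ge h_\delta(b,n-b)=\B_{n,\pq}(J)\ge\beta$.
\end{proof}

\end{document}
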